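# Tight Approximation Bounds for Maximum Margin Multiple Instance Clustering, and the Price of Its Balance Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**—Maximum margin multiple instance clustering (M³IC) is solved through a relaxed but still non-convex program, for which the original method guarantees only local convergence. This paper determines the smallest objective value that a randomized polynomial-time algorithm can guarantee on that program, assuming NP ≠ RP and up to factors that depend only on the number $k$ of clusters. Normalize the objective so that the zero solution has value 1. Suppose that bags have at most $m\ge2$ instances and that the optimum is at most $s$, where $\mu s\le 1/e$ and $\mu=m/\ln m$. The answer depends on the balance parameter $l$. It is $\mu s+s^{(k-1)/(k+1)}$ if $l=0$, it is $(\mu s)^{1/3}$ if $l>0$ and $k\ge4$, and it is only $1/\ln(1/(\mu s))$ if $l>0$ and $k\le3$. A semidefinite rounding algorithm attains each bound, and an NP-hardness construction matches it.

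**Index Terms**—Multiple Instance Clustering, Maximum Margin, Balance Constraint, Hardness of Approximation, Semidefinite Programming

## 1 INTRODUCTION

In multiple instance learning, an object is a *bag* of feature vectors, of which only a few may be relevant [2]. Zhang, Wang, Si and Li [1] cluster such objects by seeking $k$ linear scores under which every bag has an instance of large margin. They relax this task in two ways. The top score is compared with the average of the other scores rather than with the runner-up. Cluster balance is expressed by linear constraints with a tolerance $l$.

Their solver, M³IC-MBM, is a local method with random restarts. Its analysis bounds the work per convex subproblem but does not bound the objective value reached. This leaves open how much a better solver could achieve. If a dataset has a solution of small value $s$, how small a value can be found in polynomial time?

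We answer this question up to factors depending only on $k$, assuming NP ≠ RP. For bags of size at most $m\ge2$, with $\mu=m/\ln m$ and $\mu s\le1/e$, the answer is

$$
\Psi(s)=\begin{cases}\mu s+s^{(k-1)/(k+1)}, & l=0,\\[2pt] (\mu s)^{1/3}, & l>0,\ k\ge4,\\[2pt] 1/\ln\big(1/(\mu s)\big), & l>0,\ k\in\{2,3\}.\end{cases}
$$

For the unrelaxed margin without a balance constraint, it is $\mu s+s^{1/3}$.

Thus the two ingredients of the relaxed program work in opposite directions. For $k\ge3$ and $l=0$, the modified margin improves the exponent from $1/3$ to $(k-1)/(k+1)$. Any positive tolerance, however small, removes this gain. With two or three clusters the damage is exponential: to guarantee value $\varepsilon$, an algorithm needs an optimum of $e^{-\Omega(1/\varepsilon)}$.

## 2 RELATED WORKS

### 2.1 Multiple Instance and Maximum Margin Clustering

Zhang and Zhou [3] cluster bags using distances between them. M³IC instead extends maximum margin clustering [4], [5].

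The closest approximation results are those of Karnin et al. [6], who treat one hyperplane, single instances and no balance constraint. They rule out an approximation scheme for the hard margin unless P = NP. They also obtain an $\alpha$ fraction of the optimal margin on a $1-O(\alpha)$ fraction of the points. The latter is the trade-off behind our upper bound $s^{1/3}$ in that special case.

Gaussian rounding analyzed by small-ball estimates appears in [7], and with rank-dependent exponents in [8]. The scale $\sqrt{\ln m/m}$ is known from expected maxima of Gaussians with a given total variance [9]. We need a small-ball estimate at that scale for correlated variables.

### 2.2 Hardness of Approximation

For single instances and small $C$, the hinge never reaches zero, and M³IC reduces to positive semidefinite quadratic maximization. That problem has constant-factor algorithms and, in important cases, matching hardness [10], [11], [12]. These results concern the improvement over the zero solution. They do not address small optima.

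Our reduction uses the method of Guruswami, Raghavendra, Saket and Wu [13], as developed by Briët, Regev and Saket [12]. It encodes Smooth Label Cover as a linear subspace. The subspace and the decoding argument in Appendix B are theirs. The new parts are the tests of Section 4 and the treatment of the balance constraint in both directions.

An inverse-logarithmic guarantee also occurs for almost satisfiable Horn formulas of bounded width. Zwick [14] gave the algorithm, and Guruswami and Zhou [15] proved Unique Games hardness. The idea of spreading a loss over geometrically spaced scales is familiar from that work.

## 3 THE PROPOSED METHOD

### 3.1 Problem Statement

There are $n$ bags. Bag $i$ has instances $x_{i1},\dots,x_{in_i}\in\mathbb R^d$, with $n_i\le m$. The rows of $W\in\mathbb R^{k\times d}$ are the weight vectors of the $k\ge2$ clusters. Matrix norms are Frobenius norms. With $\kappa=k/(k-1)$, define for $y\in\mathbb R^k$

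$$M(y)=\kappa\Big(\max_p y_p-\frac1k\sum_p y_p\Big),\qquad \operatorname{osc}(y)=\max_p y_p-\min_p y_p .$$

Let $\operatorname{loss}_i(W)=(1-\max_jM(Wx_{ij}))_+$ and $b=\sum_i n_i^{-1}\sum_jx_{ij}$. Problem (8) of [1], with its slack variables eliminated and its objective divided by $C$, is

$$\min_W\ F(W)=\frac{\|W\|^2}{2C}+\frac1n\sum_i\operatorname{loss}_i(W)\qquad\text{s.t.}\quad \operatorname{osc}(Wb)\le l. \tag{1}$$

Its optimum is denoted by OPT. Note that $F(0)=1$.

Subtracting the average row from every row preserves losses and feasibility and does not increase the norm. We therefore assume that all score vectors lie in $H=\{y:\sum_py_p=0\}$. On $H$, the function $M(y)=\kappa\max_py_p$ is sublinear and 2-Lipschitz, and

$$\|y\|/k\le M(y)\le2\|y\|. \tag{2}$$

The left inequality holds because the vertices of the simplex $\{y\in H:\max_p y_p\le1\}$ have norm $\sqrt{k(k-1)}$.

Throughout, $k$ is fixed. The positive constants $c,c_0,c_1,\dots$ and those in $O(\cdot)$ depend only on $k$. The value of $c$ may change between occurrences.

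### 3.2 Motivation

The constraint restricts $W$ only along $b$. In all other directions, an algorithm can imitate the unknown optimum by Gaussian noise, amplified by a factor $t$. This costs about $t^2s$ in the regularizer. When $l=0$, the noise can fill all of $H$, and for large $t$ a bag stays inside the margin with probability about $t^{-(k-1)}$.

When $l>0$, some bags may owe their margin to the component along $b$. This component cannot be amplified, and noise can push those bags back inside the margin. With four clusters, two can carry this component while two others carry the noise. With fewer clusters, interference can be unavoidable, and the remedy is to draw $t$ from many scales.

### 3.3 Formulation

Let $m\ge2$, $\mu=m/\ln m$, and $0<s\le1/(e\mu)$.

**Theorem 1.** A randomized polynomial-time algorithm, given $s$ and an instance of (1) with $\mathrm{OPT}\le s$, returns a feasible $W$ with $\mathbb E F(W)=O(\Psi(s))$. The bag size is part of the input.

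**Theorem 2.** There is $c>0$, depending only on $k$, with the following property. For every fixed $m$, rational $s$ as above and rational $l\ge0$, there is a polynomial-time reduction from SAT to (1), with bags of size at most $m$, such that

- satisfiable formulas give $\mathrm{OPT}\le s$;
- unsatisfiable formulas give $\mathrm{OPT}\ge c\Psi(s)$.

By Markov's inequality, improving the guarantee of Theorem 1 to $c\Psi(s)/2$ would imply NP = RP. Since $\Psi(s)/s\to\infty$ as $s\to0$, problem (1) is also NP-hard to approximate within any constant factor.

Let $G(y)$ be the largest coordinate of $y$ minus the second largest. Replacing $M$ by $G$ and dropping the constraint gives problem (2) of [1].

**Theorem 3.** Theorems 1 and 2 hold for that problem with $\mu s+s^{1/3}$ in place of $\Psi(s)$.

### 3.4 Semidefinite Rounding

#### 3.4.1 Relaxation

Let $P$ be the orthogonal projection onto $b^\perp$, and write $x_{ij}=Px_{ij}+\beta_{ij}b$. If $b=0$, take $\beta_{ij}=0$. Put $l'=\min\{l,\,2\sqrt{Cs}\,\|b\|\}$. For $\lambda\in[1/k,1-1/k]$, define $u(\lambda)\in H$ by

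$$u_1=\lambda l',\qquad u_2=-(1-\lambda)l',\qquad u_p=\frac{(1-2\lambda)l'}{k-2}\quad(3\le p\le k).$$

Coordinate 1 is a largest coordinate and coordinate 2 is a smallest one, so $\operatorname{osc}(u(\lambda))=l'$. The *deficit* of bag $i$ is

$$D_i(\lambda)=\min_j\big(1-M(\beta_{ij}u(\lambda))\big)_+ .$$

Each function $\lambda\mapsto M(\beta_{ij}u(\lambda))$ is affine. Let $\Lambda$ consist of the endpoints of the interval and the points of the interval where a nonconstant one of these functions equals 1. Then $|\Lambda|\le nm+2$. For each $\lambda\in\Lambda$, consider

$$
\begin{aligned}
\min\ &\frac{\|V\|^2}{2C}+\frac1n\sum_i\xi_i\\
\text{s.t. }&\sum_j\langle VPx_{ij},\phi_{ij}\rangle\ge D_i(\lambda)-\xi_i,\qquad \xi_i\ge0,\\
&\sum_j\|\phi_{ij}\|^2\le1,\qquad\langle\phi_{ij},\phi_{ij'}\rangle=0\quad(j\ne j'),
\end{aligned}\tag{3}
$$

with constraints for every $i$. The $d$ columns of $V$ and the $\phi_{ij}$ are vectors of unrestricted dimension. Hence (3) is a semidefinite program in their Gram matrix.

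**Lemma 4.** If $\mathrm{OPT}\le s$, then (3) has value at most $16s$ for some $\lambda\in\Lambda$.

*Proof.* Let $W^*$ be optimal and let $o=\operatorname{osc}(W^*b)$. Feasibility and $o\le\sqrt2\|W^*\|\|b\|$ give $o\le l'$. Since $W^*b\in H$, its maximum is $\lambda^*o$ and its minimum is $-(1-\lambda^*)o$ for some $\lambda^*\in[1/k,1-1/k]$. Thus $M(\beta W^*b)\le M(\beta u(\lambda^*))$ for every real $\beta$. Sublinearity and (2) give

$$D_i(\lambda^*)\le\operatorname{loss}_i(W^*)+2\max_j\|W^*Px_{ij}\|.$$

Let $\lambda$ be a point of $\Lambda$ nearest to $\lambda^*$. Between consecutive points of $\Lambda$, each function $(1-M(\beta_{ij}u(\cdot)))_+$ is affine and nonnegative. Its value at the nearer endpoint is therefore at most twice its value at $\lambda^*$. So $D_i(\lambda)\le2D_i(\lambda^*)$.

Take $V=4W^*$ and $\xi_i=2\operatorname{loss}_i(W^*)$. In each bag, choose $j$ maximizing $\|VPx_{ij}\|$ and let $\phi_{ij}$ be a unit vector along $VPx_{ij}$. Set the other $\phi_{ij}$ to zero. This solution is feasible and has value at most $16F(W^*)$. ∎

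#### 3.4.2 A Small-Ball Estimate

**Lemma 5.** There is an absolute constant $K$ with the following property. Let $\phi_1,\dots,\phi_m$ be pairwise orthogonal with $\sum_j\|\phi_j\|^2\le1$, and suppose $\sum_j\langle z_j,\phi_j\rangle\ge h>0$. Let $\zeta=\max_j|\langle g,z_j\rangle|$ for a standard Gaussian vector $g$. Then

$$\Pr(\zeta\le\theta)\le K\theta/h\qquad\text{if }0<\theta\le h/(K\sqrt\mu), \tag{4}$$

$$h\Pr(\zeta\le\theta)\le K\sqrt\mu\,\theta\qquad\text{for all }\theta>0. \tag{5}$$

The proof is in Appendix A. Smaller bags are covered by padding with zero vectors.

#### 3.4.3 Algorithm

**TABLE 1: The rounding algorithm**

1. Solve (3) for all $\lambda\in\Lambda$. Keep the solution of least value, and set $u=u(\lambda)$.
2. Choose orthonormal $f_1,\dots,f_r\in H$ and a scale $t$ as follows.
   - (a) If $l=0$, take $r=k-1$ and $t=2kK\max\{\sqrt\mu,\,s^{-1/(k+1)}\}$.
   - (b) If $l>0$ and $k\ge4$, take $r=1$, $f_1=(e_3-e_4)/\sqrt2$ and $t=\mu^{1/6}s^{-1/3}$.
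   - (c) If $l>0$ and $k\le3$, take $r=1$, $f_1=(e_1-e_2)/\sqrt2$ and $t=2^a\sqrt\mu$. Here $a$ is uniform in $\{1,\dots,N\}$ and $N=\lceil\frac14\log_2\frac1{\mu s}\rceil$.
3. Draw independent standard Gaussian vectors $g_1,\dots,g_r$ and output
$$W=\frac{ub^T}{\|b\|^2}+t\,(f_1g_1^T+\dots+f_rg_r^T)VP.$$
Omit the first term if $b=0$.

As usual, we analyze the algorithm in exact arithmetic. Polynomially many bits suffice to keep numerical errors in the objective below $s$. Rounding the square root in $l'$ upward to a rational affects only constants and keeps feasibility exact.

*Proof of Theorem 1.* We have $Wb=u$, so $W$ is feasible. The two terms of $W$ are orthogonal and $\|u\|^2\le kl'^2$. By Lemma 4, for each fixed $t$,

$$\mathbb E\frac{\|W\|^2}{2C}\le2ks+16rt^2s,\qquad \frac1n\sum_i\xi_i\le16s. \tag{6}$$

Fix a bag $i$. Write $D_i=D_i(\lambda)$, $h_i=(D_i-\xi_i)_+$, $z_j=VPx_{ij}$ and $\zeta=\max_j|\langle g_1,z_j\rangle|$. Lemma 5 applies with $h=h_i$ when $h_i>0$, and (5) is trivial when $h_i=0$. By (2), a positive loss requires

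$$\max_j\|Wx_{ij}\|<k. \tag{7}$$

*Case (a).* Here $u=0$ and $D_i=1$. If $\xi_i>1/2$, the loss is at most $2\xi_i$. Otherwise $h_i\ge1/2$. Event (7) forces $\max_j|\langle g,z_j\rangle|\le k/t$ for each of the $k-1$ independent Gaussian vectors. By (4), this has probability at most $(2kK/t)^{k-1}\le s^{(k-1)/(k+1)}$. Together with (6), this gives $\mathbb EF=O(\mu s+s^{(k-1)/(k+1)})$.

*Case (b).* The noise leaves the scores of clusters 1 and 2 unchanged, so the loss never exceeds $D_i\le\xi_i+h_i$. Since $u\perp f_1$, event (7) forces $t\zeta<k$. By (5),

$$\mathbb E\operatorname{loss}_i\le\xi_i+kK\sqrt\mu/t .$$

Both $\sqrt\mu/t$ and $t^2s$ equal $(\mu s)^{1/3}$, so (6) gives the claim.

*Case (c).* Let $B=\max_j\|\beta_{ij}u\|$. By the triangle inequality, (7) forces $|B-t\zeta|<k$.

If $B\ge2k$, this means $t\zeta\in(B/2,3B/2)$. For each $g_1$, at most two of the $N$ scales satisfy this condition. The expected loss is then at most $2/N$.

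If $B<2k$, the Lipschitz property of $M$ gives

$$\operatorname{loss}_i\le\xi_i+(h_i+2t\zeta)\,\mathbf 1[t\zeta<3k].$$

Sum over the $N$ scales. The terms $2t\zeta\,\mathbf 1[t\zeta<3k]$ form a geometric sum of at most $12k$. By (5), the terms containing $h_i$ have total expectation at most $\sum_a3kK2^{-a}\le3kK$.

In both subcases, $\mathbb E\operatorname{loss}_i\le\xi_i+O(1/N)$. Finally, $t^2s\le4^N\mu s\le4\sqrt{\mu s}$. Hence $\mathbb EF=O(1/\ln(1/(\mu s)))$. ∎

### 3.5 Discussion

The bound $s$ need not be known. With $R=\max_{ij}\|x_{ij}\|$, inequality (2) gives $\mathrm{OPT}\ge\min\{1/2,\,1/(32CR^2)\}$. One can therefore try polynomially many geometrically spaced values of $s$ and keep the best output.

The output can also initialize M³IC-MBM. Exact concave-convex steps do not increase $F$, so they preserve the guarantee.

## 4 HARD DATASETS

### 4.1 From Tests to Datasets

Let $q=\lfloor m/2\rfloor$. A *template* is either $\operatorname{single}(\beta,\sigma)$ or $\operatorname{wide}(\beta,\sigma)$, with offset $\beta\in\mathbb R$ and $0<\sigma\le1$. Let $u\in H$, and let $Z$ be a centered Gaussian vector in $H$, possibly degenerate, with independent copies $Z_1,\dots,Z_q$.

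- A single template has the one score vector $\beta u+\sigma Z$.
- A wide template has the $2q$ score vectors $\beta u\pm\sigma Z_j/\sqrt q$.

The *loss* of a template is the expectation of $(1-\max M)_+$, where the maximum is over its score vectors.

A *test* is a finite probability distribution on templates, together with a nonzero *planted vector* $u^*\in H$ with $\|u^*\|^2\le2$. Of the two numbers $M((\beta\pm\sigma)u^*)$, both must be at least 1 for each single template, and at least one must be at least 1 for each wide template.

Write $T^2=\mathbb E\|Z\|^2$. For $\rho>0$, the *value* of the test is

$$\nu=\inf\big\{\rho T^2+\text{average template loss}\big\},$$

where the infimum is over all $Z$ and all $u\in H$ with $\operatorname{osc}(u)\le\operatorname{osc}(u^*)$. Taking $Z=0$ shows that $\nu\le1$.

**Proposition 6.** Fix $m$, rational $\rho\in(0,1/2]$ and $l\ge0$, and a test with rational parameters and value $\nu>0$. Suppose that $l>0$ or that all offsets are zero. Then SAT reduces in polynomial time to (1), with bags of size at most $m$, so that satisfiable formulas give $\mathrm{OPT}\le5\rho$ and unsatisfiable ones give $\mathrm{OPT}\ge\nu/8$.

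The proof is in Appendix B.

Set $\rho=s/5$. To prove Theorem 2, it remains to construct tests with $\nu\ge c\Psi(s)$. Only $T^2\le1/\rho$ matters in the infimum, so $\nu$ is continuous in the template parameters. The noise levels below can therefore be replaced by nearby rationals, with the offsets adjusted accordingly.

We use one standard estimate. The expected largest absolute value of $J$ centered Gaussians, each of variance at most $v$, is at most $\sqrt{2v\ln(2J)}$. Let $T_1$ be the standard deviation of the first coordinate $Z(1)$. Since $q\ge m/3$, there is $A\ge1$, depending only on $k$, such that

$$\mathbb E\max_j\frac{\kappa\|Z_j\|_\infty}{\sqrt q}\le\frac{AT}{\sqrt\mu},\qquad \mathbb E\max_j\frac{\kappa|Z_j(1)|}{\sqrt q}\le\frac{AT_1}{\sqrt\mu}. \tag{8}$$

### 4.2 Exact Balance

Take $u^*=(e_1-e_2)/\kappa$, so that $M(xu^*)=|x|$ for real $x$. Give weight $1/2$ to each of $\operatorname{single}(0,1)$ and $\operatorname{wide}(0,1)$. By (8),

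$$\text{loss of }\operatorname{wide}(0,1)\ge1/2\qquad\text{if }T\le\sqrt\mu/(2A). \tag{9}$$

For larger $T$, we have $\rho T^2\ge\mu\rho/(4A^2)$. Hence $\nu\ge c\mu\rho$.

The vector $Z$ is the image of a standard Gaussian on $H$ under a map of operator norm at most $T$. Moreover, $\dim H=k-1$, and $\|Z\|\le1/4$ implies $M(Z)\le1/2$. Therefore

$$\text{loss of }\operatorname{single}(0,1)\ge c\max\{1,T\}^{-(k-1)}. \tag{10}$$

Splitting at $T=\rho^{-1/(k+1)}$ gives $\nu\ge c\rho^{(k-1)/(k+1)}$. The two bounds on $\nu$ prove Theorem 2 for $l=0$.

### 4.3 Positive Tolerance, Four or More Clusters

This test has one template that needs noise in the top score and another that is harmed by it. Take

$$u^*=e_1-\tfrac1k\mathbf 1,\qquad\delta=\frac{(\mu\rho)^{1/3}}{12k},\qquad\sigma=\frac{\delta}{\sqrt\mu}.$$

Then $M(u^*)=\operatorname{osc}(u^*)=1$. Give weight $1/2$ to each of $\operatorname{wide}(1-\delta,\delta)$ and $\operatorname{single}(1+\sigma,\sigma)$. This is a test, and we show that $\nu\ge c\delta$.

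Let $c_2=\Pr(\gamma\ge16A)$ for a standard normal $\gamma$, and let $c_1=\min\{c_2/(16A),\,1/(12k)\}$. If $\sigma T>c_1$, then $\rho T^2\ge c_1^2\mu\rho/\delta^2\ge c\delta$. So assume $\sigma T\le c_1$.

Relabel the clusters so that $u_1$ is a largest coordinate of $u$. Since $\operatorname{osc}(u)\le1$,

$$M(u)=\frac1{k-1}\sum_{p\ge2}(u_1-u_p)\le1 .$$

Suppose first that $u_1-u_p\le1/2$ for some $p\ge2$. Then $M(u)\le1-1/(2k)$. The expected margin of the single template is at most

$$1-\frac1{2k}+\sigma+2\sigma T\le1-\frac1{4k},$$

so its loss is at least $1/(4k)$.

Suppose now that $u_1-u_p>1/2$ for all $p\ge2$. Call an outcome of a template *quiet* if all its noise coordinates have absolute value at most $1/8$. By Markov's inequality, using (8) for the wide template, each template fails to be quiet with probability at most $8A\sigma T\le c_2/2\le1/4$.

Both offsets are at least $1/2$. In a quiet outcome, cluster 1 is therefore on top in every score vector. The margin of such a vector is at most its offset plus $\kappa$ times its first noise coordinate. There are two cases.

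- If $T_1\le\sqrt\mu/(8A)$, then (8) gives $\max_j\kappa|Z_j(1)|/\sqrt q\le1/2$ with probability at least $3/4$. With probability at least $1/2$, the wide template is also quiet, and its margin is at most $1-\delta/2$.
- If $T_1>\sqrt\mu/(8A)$, then $Z(1)\le-2\sqrt\mu$ with probability at least $c_2$. With probability at least $c_2/2$, the single template is also quiet, and its margin is at most $1+\sigma-2\delta\le1-\delta$.

Hence $\nu\ge c(\mu\rho)^{1/3}$, which proves Theorem 2 for $l>0$ and $k\ge4$.

### 4.4 Positive Tolerance, Two or Three Clusters

Take $u^*=(e_1-e_2)/\kappa$ again. The condition $\operatorname{osc}(u)\le\operatorname{osc}(u^*)$ becomes $M(u)+M(-u)\le2$. The next lemma says that no direction of noise is harmless for both signs of the offset.

**Lemma 7.** Let $k\in\{2,3\}$. There is $c_0>0$ such that, for all $u,v\in H$ with $M(u)+M(-u)\le2$ and $1/3\le\|v\|\le1$,

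$$\min_{\epsilon=\pm1,\ |x|\le1}M(\epsilon u+xv)\le1-4c_0 .$$

*Proof.* The left side is continuous on a compact set of pairs $(u,v)$. It suffices to show that it is always less than 1.

If $M(u)<1$ or $M(-u)<1$, take $x=0$. Otherwise both equal 1. Up to a permutation, $\kappa u$ is then $(1,-1)$ or $(1,-1,0)$. The maximum of $u$ is attained only at coordinate 1, and that of $-u$ only at coordinate 2. A nonzero $v\in H$ cannot vanish at both coordinates, because $k\le3$. A small $x$ of the appropriate sign therefore lowers one of the two maxima. ∎

Define

$$T_0=\max\Big\{\frac{\sqrt\mu}{2A},\frac1{c_0}\Big\},\qquad N=\Big\lceil\log_4\frac1{\mu\rho}\Big\rceil,\qquad\sigma_a=\frac{2^{-a}}{T_0}\quad(1\le a\le N).$$

Give weight $1/4$ to each of $\operatorname{single}(0,1)$ and $\operatorname{wide}(0,1)$. Give weight $1/(4N)$ to each of the $2N$ templates $\operatorname{single}(\pm(1+\sigma_a),\sigma_a)$. Since $M(xu^*)=|x|$, this is a test.

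If $T\le T_0$, then (9) or (10) bounds the average loss below by a constant. If $T\ge2^NT_0$, then $\rho T^2\ge1/(4A^2)$.

Otherwise, choose $a$ with $\sigma_aT\in[1/2,1]$. Since $\dim H\le2$, we can write $\sigma_aZ=\gamma v+\gamma'v'$. Here $\gamma,\gamma'$ are independent standard normals, $1/3\le\|v\|\le1$, and $\|v'\|\le1$. Take $\epsilon$ and $x$ from Lemma 7. With probability at least $c$, both $|\gamma-x|$ and $|\gamma'|$ are at most $c_0/4$. On that event,

$$M\big(\epsilon(1+\sigma_a)u+\sigma_aZ\big)\le(1-4c_0)+2\sigma_a+c_0\le1-c_0 .$$

So one template of weight $1/(4N)$ has loss at least $c$. In all cases,

$$\nu\ge c/N\ge c/\ln(1/(\mu s)).$$

This completes the proof of Theorem 2. ∎

The logarithmic bound does not need large bags. Omitting the wide template and replacing $\mu$ by 1 gives the hardness bound $c/\ln(1/s)$ for single-instance data with $l>0$ and $k\le3$.

### 4.5 The Unrelaxed Margin

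*Proof of Theorem 3.* We have $0\le G\le M$. Thus Lemma 4 still applies, with $b$ replaced by 0. Run case (a) with $r=1$, $f_1=(e_1-e_2)/\sqrt2$ and $t=2kK\max\{\sqrt\mu,s^{-1/3}\}$. Since $G(xf_1)\ge|x|/\sqrt2$, a positive loss again forces $t\zeta<k$. The same calculation gives $\mathbb EF=O(\mu s+s^{1/3})$.

The proof of Proposition 6 uses only that the margin is nonnegative, 2-Lipschitz, and unchanged by adding a constant to all scores. It therefore applies to $G$. With $l=0$ it produces $b=0$, so the balance constraint is void. Use the templates of Section 4.2 with $u^*=e_1-e_2$. Inequality (9) persists, because $G\le M$.

It remains to replace (10) by the bound $c/\max\{1,T\}$, since splitting at $T=\rho^{-1/3}$ then gives $\nu\ge c\rho^{1/3}$. The case $T=0$ is trivial. Otherwise write $Z=\gamma v+Z'$, where $v$ lies along a top eigenvector of the covariance and $Z'$ is independent of the standard normal $\gamma$. With probability at least $1/2$, we have $\|Z'\|\le\sqrt{2k}\,\|v\|$. Fix such a $Z'$.

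If one coordinate of $\gamma v+Z'$ were on top at both $\gamma=6k$ and $\gamma=-6k$, then

$$\operatorname{osc}(v)\le\frac{4\|Z'\|}{6k}<\frac{\|v\|}{\sqrt k}.$$

This is impossible for $v\in H$. Hence $G(xv+Z')=0$ for some $|x|\le6k$. Since $\|v\|\le T$, we get $G(Z)\le1/2$ whenever $|\gamma-x|\le1/(4\max\{1,T\})$. This event has probability at least $c/\max\{1,T\}$. ∎

## 5 CONCLUSIONS

For each fixed number of clusters, and assuming NP ≠ RP, the best polynomial-time guarantee for the relaxed M³IC program is of order $\Psi(s)$. This holds uniformly for $m\ge2$ and $\mu s\le1/e$. The guarantee changes abruptly when the balance tolerance becomes positive, and, for positive tolerance, between three and four clusters.

These are worst-case statements about the objective value, not about agreement with true labels. In the hard datasets, both the dimension and $CR^2$ grow with the input. The dependence on growing $k$ is not determined here. Neither is the approximability under the witness-based balance constraint in problem (4) of [1].

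## APPENDIX A: PROOF OF THE SMALL-BALL ESTIMATE

Inequality (5) follows from (4), since it is trivial when $\theta>h/(K\sqrt\mu)$. To prove (4), scale so that $h=1$, and put $t=1/\theta\ge K\sqrt\mu$. We take $K\ge256$ sufficiently large.

Apply Gram–Schmidt to the $z_j$, always choosing the vector farthest from the current span. Let $L_1\ge L_2\ge\cdots$ be the successive distances and $v_1,v_2,\dots$ the resulting orthonormal vectors. Set $L_i=0$ once the span is exhausted. Then $|\langle z_j,v_i\rangle|\le L_i$ for all $j$.

Let $\psi(x)=\Pr(|\gamma|\le x)\le x$ for a standard normal $\gamma$. Expose $\langle g,v_1\rangle,\langle g,v_2\rangle,\dots$ in order. Given the earlier values, the inner product of $g$ with the $i$-th chosen vector is Gaussian with standard deviation $L_i$. Among intervals of a given length, the centered one has the largest Gaussian measure. So, whenever $L_i>0$,

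$$\Pr(\zeta\le1/t)\le\psi\big(1/(tL_i)\big)^i. \tag{11}$$

Orthogonality gives $\|\sum_j\pm\phi_j\|\le1$ for all signs, and hence $\sum_j|\langle v_i,\phi_j\rangle|\le1$. Also $\sum_j\|\phi_j\|\le\sqrt m$. Let $J=\lfloor t^{1/4}\rfloor$. Expand each $z_j$ along the $v_i$ with $i<J$, leaving a remainder of norm at most $L_J$. This gives

$$1\le\sum_j\langle z_j,\phi_j\rangle\le\sum_{i<J}L_i+\sqrt m\,L_J .$$

One of the two terms on the right is at least $1/2$.

*Suppose $\sum_{i<J}L_i\ge1/2$.* Then $L_i\ge1/(4i^2)$ for some $i<J$, and (11) is at most $(4i^2/t)^i$. For $i\le3$, this is at most $36/t$. For $i\ge4$, it is at most $1/t$, because $4i^2/t\le4t^{-1/2}\le t^{-1/4}$.

*Suppose $L_J\ge1/(2\sqrt m)$.* Put $x=2\sqrt m/t$. Since $m\le\mu^2\le t^4$,

$$x^2\le\frac{4\ln m}{K^2}\le\frac{\ln t}{8}.$$

Integrating the normal density over $x\le|\gamma|\le x+1$ gives $1-\psi(x)\ge e^{-x^2}/4\ge t^{-1/8}/4$. Since $J\ge t^{1/4}/2$, inequality (11) gives

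$$\Pr(\zeta\le1/t)\le\psi(x)^J\le\exp(-t^{1/8}/8)\le1/t$$

for sufficiently large $K$. ∎

## APPENDIX B: PROOF OF THE REDUCTION

**Smooth Label Cover.** An instance consists of a regular graph $(\mathcal V,\mathcal E)$ and maps $\pi_{ev},\pi_{ew}:[L]\to[L']$ for each edge $e=vw$. A labeling satisfies $e$ if the labels of its endpoints have equal images. We use the following theorem from [13], as stated in [12, Theorem 2.1].

*For all $\alpha,\alpha'>0$, there are constants $L,L'$, and a constant $\Delta$ depending only on $\alpha$, for which it is NP-hard to distinguish fully satisfiable instances from instances in which every labeling satisfies less than an $\alpha$ fraction of the edges. The instances have three further properties.*

1. *For each vertex $v$ and labels $i\ne i'$, at most an $\alpha'$ fraction of the edges at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$.*
2. *Every fiber of every $\pi_{ev}$ has at most $\Delta$ elements.*
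3. *Every set containing an $\varepsilon$ fraction of the vertices spans at least an $\varepsilon^2/2$ fraction of the edges.*

The parameters $\alpha,\alpha'$ are chosen below.

**Construction.** The feature space has basis vectors $e_0$ and $e_{v,i}$, for $v\in\mathcal V$ and $i\in[L]$. Let $\mathcal S$ be the subspace of vectors $\chi\perp e_0$ satisfying

$$\sum_{i\in\pi_{ev}^{-1}(j)}\chi_{v,i}=\sum_{i\in\pi_{ew}^{-1}(j)}\chi_{w,i}\qquad(e=vw\in\mathcal E,\ j\in[L']). \tag{12}$$

The orthogonal projection $Q$ onto $\mathcal S$ is rational and computable in polynomial time.

To generate a bag, draw a uniform vertex $v$ and a template from the test.

- For $\operatorname{single}(\beta,\sigma)$, draw independent uniform signs $\eta_1,\dots,\eta_L$. The bag has the one instance $\beta e_0+\sigma Q\sum_i\eta_ie_{v,i}$.
- For $\operatorname{wide}(\beta,\sigma)$, draw $\eta_1,\dots,\eta_L$ independently and uniformly from the $2q$ signed basis vectors of $\mathbb R^q$. The bag has the instances $\beta e_0\pm\sigma Q\sum_i\eta_i(j)e_{v,i}$, for $j\le q$.

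List all outcomes with multiplicities proportional to their probabilities, using at least $1/\rho$ bags in total. This takes a constant number of bags per vertex.

By sign symmetry, the sum of the bag means is a multiple of $e_0$. Add one singleton bag on the $e_0$ axis so that $b=(l/\operatorname{osc}(u^*))e_0$. If $l>0$, the balance constraint becomes $\operatorname{osc}(We_0)\le\operatorname{osc}(u^*)$. If $l=0$, it is void. Finally, set $2C=|\mathcal V|/\rho$.

**Completeness.** Let $\chi$ be the indicator vector of a labeling that satisfies all edges. Then $\chi\in\mathcal S$, and $W=u^*(e_0+\chi)^T$ is feasible. Each single bag has one of the score vectors $(\beta\pm\sigma)u^*$, and each wide bag has both. All bags except possibly the added one therefore have zero loss. Hence

$$F(W)\le\frac{\rho\|u^*\|^2(1+|\mathcal V|)}{|\mathcal V|}+\frac1n\le5\rho .$$

**Soundness.** Let $W$ be feasible, with columns in $H$. Put $u=We_0$, $a_{v,i}=WQe_{v,i}$ and $T_v^2=\sum_i\|a_{v,i}\|^2$. The vectors $a_{v,i}$ satisfy (12), and $\sum_vT_v^2\le\|W\|^2$. Let $\mathcal L_v$ be the average loss of the bags generated from $v$. Since $n\ge2$,

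$$F(W)\ge\tfrac12\,\mathbb E_v\big[\rho T_v^2+\mathcal L_v\big]. \tag{13}$$

Call $v$ *decodable* if $T_v^2\le1/\rho$ and $\max_i\|a_{v,i}\|\ge\tau$, for a constant $\tau>0$ chosen next.

*Every other vertex has $\rho T_v^2+\mathcal L_v\ge\nu/2$.* This is clear if $T_v^2>1/\rho$, because $\nu\le1$. Otherwise all $\|a_{v,i}\|<\tau$, and so $\sum_i\|a_{v,i}\|^3\le\tau/\rho$.

For each template, the bag loss is a 2-Lipschitz function of $\sum_ia_{v,i}\eta_i^T$. This is a sum of independent centered random vectors in dimension at most $km$. Let $Z$ be Gaussian with covariance $\sum_ia_{v,i}a_{v,i}^T$. The sum has the same covariance as $Z$ for a single template, and as $(Z_1,\dots,Z_q)/\sqrt q$ for a wide one.

Apply Lindeberg's replacement argument. Gaussian smoothing at scale $\theta$ changes the loss function by $O_{k,m}(\theta)$ and bounds its third derivatives by $O_{k,m}(\theta^{-2})$. Replace the summands one at a time by Gaussians of equal covariance. By Taylor's theorem, the expected bag loss differs from the template loss by

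$$O_{k,m}\Big(\theta+\frac{\tau}{\rho\theta^2}\Big).$$

This bound does not depend on $L$ or $u$. Take $\theta=(\tau/\rho)^{1/3}$, and choose $\tau$ so that the error is at most $\nu/2$. Either $\operatorname{osc}(u)\le\operatorname{osc}(u^*)$, or all offsets vanish and $u$ is irrelevant. The definition of $\nu$ now proves the claim.

*In the unsatisfiable case, fewer than half of the vertices are decodable.* Suppose otherwise. For each decodable $v$, define

$$I_v=\{i:\|a_{v,i}\|\ge\tau/2\},\qquad I_v'=\{i:\|a_{v,i}\|\ge\tau/(4\Delta)\}.$$

Then $|I_v|\le4/(\rho\tau^2)$ and $|I'_v|\le16\Delta^2/(\rho\tau^2)$. Choose $\alpha=\frac1{16}(\rho\tau^2/4)^2$, which fixes $\Delta$. Then choose $\alpha'=\frac1{16}\big(\rho\tau^2/(16\Delta^2)\big)^2$.

By property 1, regularity and a union bound, at most $1/16$ of the edges have a decodable endpoint $v$ at which $\pi_{ev}$ is not injective on $I'_v$. By property 3, at least $1/8$ of the edges join two decodable vertices. So at least $1/16$ of the edges join decodable vertices and are injective at both ends.

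Take such an edge $vw$ and a label $i$ with $\|a_{v,i}\|\ge\tau$. The other labels in its fiber lie outside $I'_v$. By property 2, the sum over this fiber has norm at least $3\tau/4$. By (12), so does the sum over the corresponding fiber at $w$. That fiber contains at most one label of $I'_w$, and its other labels contribute at most $\tau/4$. It therefore contains a label of $I_w$.

Now give each decodable $v$ an independent uniform label from $I_v$. Each such edge is satisfied with probability at least $(\rho\tau^2/4)^2$. The expected fraction of satisfied edges is at least $\alpha$, a contradiction.

Combining the two claims with (13) gives $F(W)\ge\frac12\cdot\frac12\cdot\frac\nu2=\nu/8$. ∎

## REFERENCES

[1] D. Zhang, F. Wang, L. Si, and T. Li. Maximum margin multiple instance clustering with applications to image and text clustering. IEEE Transactions on Neural Networks, 2011.

[2] T. G. Dietterich, R. H. Lathrop, and T. Lozano-Pérez. Solving the multiple instance problem with axis-parallel rectangles. Artificial Intelligence, 1997.

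[3] M.-L. Zhang and Z.-H. Zhou. Multi-instance clustering with applications to multi-instance prediction. Applied Intelligence, 2009.

[4] L. Xu, J. Neufeld, B. Larson, and D. Schuurmans. Maximum margin clustering. Advances in Neural Information Processing Systems, 2005.

[5] B. Zhao, F. Wang, and C. Zhang. Efficient multiclass maximum margin clustering. International Conference on Machine Learning, 2008.

[6] Z. Karnin, E. Liberty, S. Lovett, R. Schwartz, and O. Weinstein. On the furthest hyperplane problem and maximal margin clustering. arXiv:1107.1358.

[7] Z.-Q. Luo, N. D. Sidiropoulos, P. Tseng, and S. Zhang. Approximation bounds for quadratic optimization with homogeneous quadratic constraints. SIAM Journal on Optimization, 2007.

[8] A. M.-C. So, Y. Ye, and J. Zhang. A unified theorem on SDP rank reduction. Mathematics of Operations Research, 2008.

[9] G. Ambrus. Extremal cross-polytopes and Gaussian vectors. arXiv:1208.5923.

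[10] Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. Optimization Methods and Software, 1998.

[11] S. Khot and A. Naor. Approximate kernel clustering. arXiv:0807.4626.

[12] J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. arXiv:1412.4413.

[13] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. ACM-SIAM Symposium on Discrete Algorithms, 2012.

[14] U. Zwick. Finding almost-satisfying assignments. ACM Symposium on Theory of Computing, 1998.

[15] V. Guruswami and Y. Zhou. Tight bounds on the approximability of almost-satisfiable Horn SAT and exact hitting set. Theory of Computing, 2012.
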